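\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{defi}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\oR}{\overline{\mathcal{R}}}
\newcommand{\Vfin}{V_{\mathrm{fin}}}
\newcommand{\Vall}{V_{\mathrm{all}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{Synthesizing Average-Case Optimal Systems for Ratio Objectives\\
under $\omega$-Regular Specifications and Ratio Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

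\begin{abstract}
We study the synthesis of finite-state systems that minimize an expected
long-run cost ratio, subject to $\omega$-regular specifications and to any
number of bounds on further ratios.

Von Essen and Jobstmann treated a safety automaton and a single ratio. Their
environment is a labeled Markov decision process whose state can be tracked
from the inputs and outputs. We keep this model and their non-negative costs,
which may be zero in every denominator. Our systems must satisfy a
deterministic parity automaton on all inputs. They must also satisfy a
deterministic Rabin or Streett automaton and the ratio bounds with probability
one. We compute the exact infimum over finite-state systems. If it is finite,
we decide whether it is attained and build an optimal or, failing that, an
$\eps$-optimal system as a Boolean circuit. No constraint is relaxed. The
algorithm takes polynomial time apart from solving parity games, and polynomial
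time outright if the number of priorities is fixed.

When the requirement on all inputs is dropped, we also compute in polynomial
time the optimum over all strategies, including those with infinite memory. It
can be strictly smaller than the finite-state infimum.
\end{abstract}

\section{Introduction}

Many measures of the quality of a reactive system are ratios, such as energy
per completed job or lost requests per served request. A synthesis procedure
can use such a measure to choose among the correct implementations of a
specification. Von Essen and Jobstmann~\cite{vEJ11} posed this problem for
probabilistic environments. Their synthesis theorem takes a safety automaton,
an automaton with one pair of cost functions, and a labeled Markov decision
process (MDP). It yields in polynomial time a safe system with the least
expected ratio. They name $\omega$-regular specifications as future work.

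In this paper we extend that theorem to three kinds of requirements, which may
be imposed together. The first is a parity specification that must hold on
every input sequence, whatever its probability. The second is a Rabin or
Streett specification that must hold almost surely. The third is a list of
almost-sure bounds on further ratios, for instance one bound per client of a
server. All automata are deterministic. The number of ratios is part of the
input, each ratio has its own denominator, and no denominator needs to be
positive.

Under these requirements an optimal finite-state system need not exist.
Theorem~\ref{thm:fin} computes the infimum, decides whether a finite infimum
is attained, and constructs an optimal or $\eps$-optimal system that meets all
requirements exactly. The systems are deterministic. They may need
exponentially many states, so we output them as circuits with polynomially many
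state bits. The running time is polynomial up to the solution of parity games,
which the first requirement makes unavoidable. The main step is a deterministic
finite-memory strategy that produces prescribed action frequencies
\emph{exactly} and still satisfies the parity condition on \emph{every} run.

Theorem~\ref{thm:all} treats arbitrary strategies, in the absence of the first
requirement. Here zero denominators change the nature of the problem. Different
ratios can be decided on different time scales, by actions whose limit
frequency is zero, and the usual linear program over frequencies gives the
wrong value. We identify the time scales by a sequence of linear programs and
obtain the exact optimum in polynomial time.

\paragraph{Related Work.}
The algorithms of~\cite{vEJ11} were developed for general MDPs by von Essen,
Jobstmann, Parker and Varshneya~\cite{vEJPV16}. Chatterjee et
al.~\cite{CHJS15} combine one mean-payoff objective with an almost-sure parity
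condition, and decide whether finite memory suffices for optimality. The
average cost per surveillance cycle under temporal constraints is studied
in~\cite{DSBR11,SCB13}. Chen et al.~\cite{CYLY24} construct randomized
$\eps$-optimal policies for one ratio with strictly positive denominator under
an almost-sure temporal task. These works have no side constraints on further
ratios.

Almost-sure bounds on long-run averages go back to Ross and
Varadarajan~\cite{RV89}; see~\cite{BG07} for semi-Markov processes
and~\cite{BBCFK14,CKK17} for several mean payoffs. There all quantities share
the denominator time. Basset et al.~\cite{BKW18} synthesize $\eps$-optimal
strategies for conjunctions of almost-sure ratio bounds in the more general
model of stochastic games, assuming that the denominators grow linearly.

Closest to Theorem~\ref{thm:fin} is the work of Almagor, Kupferman and
Velner~\cite{AKV16}. They compute the infimum of one expected mean payoff under
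a parity condition on all runs and construct $\eps$-optimal strategies, with
finite and with infinite memory. Theorem~\ref{thm:fin} extends their
finite-memory result by ratios, almost-sure side constraints, and exact
attainment. Yamauchi and Tei~\cite{YT26} study attainment under sure
constraints in stochastic games. Their payoffs depend only on the set of states
visited infinitely often, which excludes ratios. Like them, we test attainment
on the value-preserving moves.

We use several known ideas. Lemma~\ref{lem:reach} is essentially
from~\cite{AKV16,BRR17}, and our sound end components are a variant of the
super-good end components of~\cite{AKV16}. The refinement loop in
Lemma~\ref{lem:comp} follows the pattern of~\cite{EL87,KS88}, and fractional
programs are normalized as in~\cite{CC62}. Round-robin strategies realize
frequencies when nothing is required of all runs~\cite{Ross89}. The quadratic
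potential in Lemma~\ref{lem:realize} is that of Blackwell~\cite{Bla56}.
Lemma~\ref{lem:relative} is a relative perturbation bound in the spirit
of~\cite{SV03,RSV04}, and the layers of Section~\ref{sec:peel} resemble
lexicographic probability systems~\cite{BBD91}.

\section{Preliminaries}

\paragraph{Automata and acceptance.}
Let $L$ be a finite set of inputs and $A$ a finite set of actions. All automata
are deterministic and complete over $L\times A$. A \emph{parity automaton}
assigns a non-negative integer priority to each state. It accepts a word if the
largest priority seen infinitely often is even. We call it \emph{trivial} if
all priorities are~$0$. A \emph{Streett condition} $\Theta$ is a list of pairs
$(P,Q)$ of state sets. A set of states satisfies $\Theta$ if, for each pair, it
meets $Q$ whenever it meets $P$. A \emph{disjunctive Streett automaton} has a
list of Streett conditions. It accepts a word if the set of states visited
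infinitely often satisfies one of them. Safety, B\"uchi, parity, Rabin and
Streett automata are special cases. For safety, we make the unsafe states
absorbing and use the single pair $(\text{unsafe states},\emptyset)$.

\paragraph{Cost functions and ratios.}
A cost function maps transitions to non-negative integers. Suppose two cost
functions $c,d$ produce the sequences $c^{(t)},d^{(t)}$ along a run. As
in~\cite{vEJ11}, the \emph{ratio} of the run is
\[
\cR=\lim_{m\to\infty}\liminf_{l\to\infty}
\frac{\sum_{t=m}^{l}c^{(t)}}{1+\sum_{t=m}^{l}d^{(t)}} .
\]
The \emph{upper ratio} $\oR$ has $\limsup$ in place of $\liminf$. Both are $0$
if $\sum c^{(t)}$ is finite. Both are $\infty$ if $\sum c^{(t)}$ is infinite
and $\sum d^{(t)}$ is finite. Otherwise they are the lower and the upper limit
of the quotient of the partial sums.

\paragraph{Systems and environments.}
A \emph{finite-state system} is a deterministic Moore machine with inputs $L$
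and outputs $A$. A \emph{circuit system} is a finite-state system whose states
are bit strings and whose transition and output functions are given by Boolean
circuits. An \emph{environment} is a finite MDP $\cM$ with an initial state,
rational probabilities, all actions of $A$ enabled everywhere, and states
labeled by $L$. As in~\cite{vEJ11}, distinct successors of a state under one
action carry distinct labels. In each step the system outputs an action $a$,
the environment moves to a random successor, and the label $l$ of this
successor is the next input. The automata then read $(l,a)$. All numbers are
encoded in binary.

\paragraph{Moves, strategies and end components.}
Consider a finite MDP with state set $S$. A \emph{move} is a pair $e=(s,a)$
with $a$ enabled in its \emph{source} $s$. It goes to $s'$ with probability
$p(e,s')$. We write $E$ for the set of moves and $S(F)$ for the set of sources
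of $F\subseteq E$. A \emph{strategy} chooses the next move from the history,
possibly at random. It is \emph{pure} if it does not randomize. A
\emph{finite-memory strategy} is a pure strategy implemented by a deterministic
finite automaton. The \emph{runs} of a strategy are all infinite paths along
transitions of positive probability that are consistent with it. The vector
$\nu_t\in\R^E$ counts how often each move occurs in the first $t$ steps of a
run.

An \emph{end component} is a non-empty set $D\subseteq E$ whose transitions
stay in $S(D)$ and make $S(D)$ strongly connected. The maximal end components
inside a set of moves have disjoint state sets and can be computed in
polynomial time~\cite{dA97,BK08}.

\paragraph{Flows.}
A \emph{flow on} $F\subseteq E$ is a vector $x\in\R_{\ge0}^E$ that vanishes
outside $F$ and satisfies
\begin{equation}\label{eq:balance}
\sum_{a}x(s,a)=\sum_{e}x(e)\,p(e,s)\qquad\text{for all } s\in S .
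\end{equation}
Every end component is the support of a flow, namely the stationary frequencies
of choosing its moves uniformly. For a cost function $c$, let $c(e)$ be the
expected cost of the move $e$, and let $c\cdot x=\sum_e c(e)x(e)$. The
\emph{ratio of a flow} is $r(x)=(c\cdot x)/(d\cdot x)$, where $0/0=0$ and
$b/0=\infty$ for $b>0$. With this convention, for $0\le v<\infty$,
\begin{equation}\label{eq:linear}
r(x)\le v\iff (c-vd)\cdot x\le 0 .
\end{equation}
For an indexed pair $(c_i,d_i)$ we write $\cR_i$, $\oR_i$ and $r_i$.

\paragraph{Well-behaved runs.}
The \emph{limit set} of a run is the set of moves that it uses infinitely
often. A run is \emph{well-behaved} if its limit set $D$ is an end component
and, for all $e\in D$ and $s'\in S$, the fraction of uses of $e$ that go to
$s'$ tends to $p(e,s')$. Under every strategy almost all runs are well-behaved,
by~\cite{dA97} and the strong law of large numbers. Along such a run, the
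accumulated cost $c$ is bounded if $c$ vanishes on $D$. Otherwise it equals
$(1+o(1))\,c\cdot\nu_t$ and tends to infinity. Hence, on a well-behaved run,
\begin{equation}\label{eq:freq}
\nu_t/t\to x \text{ and $x$ has support } D
\quad\Longrightarrow\quad \cR=\oR=r(x).
\end{equation}
A finite-memory strategy induces a finite Markov chain. Almost every run enters
a recurrence class. Within a class, the premise of~\eqref{eq:freq} holds almost
surely for a flow $x$ that depends only on the class~\cite{Put94}.

\section{Synthesis with Ratio Constraints in Probabilistic Environments}

We now define the synthesis problem, illustrate it, and reduce it to a problem
on a single MDP. An \emph{instance} consists of an environment $\cM$, a parity
automaton $\cH$, a disjunctive Streett automaton $\cA$, an automaton $\cB$ with
pairs of cost functions $(c_0,d_0),\dots,(c_k,d_k)$, and rational bounds
$v_1,\dots,v_k\ge0$.

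\begin{defi}[Admissibility]\label{def:adm}
A system is \emph{admissible} if
\begin{enumerate}
\item for every input word in $L^\omega$, its input/output word is accepted by $\cH$,
\item under $\cM$, its input/output word is almost surely accepted by $\cA$, and
\item under $\cM$, almost surely $\oR_i\le v_i$ for $i=1,\dots,k$.
\end{enumerate}
\end{defi}

\begin{defi}[Values]
The \emph{value} of a system is $\Ex[\cR_0]$. We write $\Vfin$ for the infimum
of the values of the admissible finite-state systems, where
$\inf\emptyset=\infty$. If $\cH$ is trivial, we write $\Vall$ for the infimum
of $\Ex[\cR_0]$ over all strategies for $\cM$ that satisfy conditions 2 and~3.
\end{defi}

The problem of~\cite{vEJ11} is the case in which $k=0$, $\cH$ is trivial, and
$\cA$ is a safety automaton.

\paragraph{Server example.}
In each step a server either serves a request, runs a quick check, or runs a
thorough check. There is a single input letter and $\cH$ is trivial. The
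automaton $\cA$ demands infinitely many checks. A quick check uses one unit of
energy and a thorough check uses two. The objective is the energy spent on
checks per check. A quick check also drops a request, and we bound the ratio of
dropped to served requests by $v_1=0$.

A finite-state system is eventually periodic, so an admissible one runs only
finitely many quick checks. Thus $\Vfin=2$. The linear program that minimizes
$c_0\cdot x$ over flows with $d_0\cdot x=1$ and $(c_1-v_1d_1)\cdot x\le0$ also
has value~$2$. Now consider the strategy that runs a quick check at the times
$1,4,9,\dots$ and serves otherwise. It is admissible, and it shows that
$\Vall=1$. Running thorough checks at these times gives the same limit
frequencies and the value~$2$.

\begin{lem}[Reduction to an MDP]\label{lem:product}
By solving one parity game, we can either conclude that no system is admissible
or construct in polynomial time an MDP $\cP$ with priorities, Streett
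conditions and costs that has the following property. Call a strategy for $\cP$
admissible if all its runs satisfy the parity condition and it meets conditions
2 and 3 of Definition~\ref{def:adm}. Then admissible finite-state systems and
admissible finite-memory strategies for $\cP$ can be translated into each
other, with the same value and polynomial overhead. If $\cH$ is trivial, then
arbitrary strategies for $\cM$ and $\cP$ correspond as well.
\end{lem}

\begin{proof}
Consider the parity game on $\cH$ in which the system picks $a$ and an opponent
picks $l$. Let $Z$ be the set of states from which the system wins. A system
that satisfies condition 1 keeps $\cH$ in $Z$ on all inputs. So no system is
admissible if the initial state lies outside $Z$.

Otherwise let $\cP$ be the product of $\cM$, $\cH$, $\cA$ and $\cB$, restricted
to the states whose $\cH$-component is in $Z$. An action $a$ is enabled if
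$\cH$ stays in $Z$ on $(l,a)$ for every $l\in L$. Priorities, Streett
conditions and costs are taken from the components. An admissible system uses
only enabled actions, so it is an admissible strategy. Conversely, a system can
simulate a strategy, because the inputs determine the state of $\cP$. When it
reads an input of probability zero, $\cH$ is still in $Z$, and it switches for
good to a memoryless winning strategy of the parity game. Both translations
preserve the distribution of input/output words. If $\cH$ is trivial, all
actions are enabled and the histories of $\cM$ and $\cP$ are in bijection.
\end{proof}

We call a computation \emph{efficient} if it takes polynomial time and makes
polynomially many calls to a solver for parity games. The games must have
polynomial size and at most two more priorities than $\cH$. The solver returns
the winning regions and memoryless winning strategies. The next two sections
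prove the following theorems.

\begin{thm}[Finite-state synthesis]\label{thm:fin}
For every instance, $\Vfin$ is rational or $\infty$ and can be computed
efficiently. If $\Vfin<\infty$, then the following hold.
\begin{enumerate}
\item Given a rational $\eps>0$ in binary, we can efficiently construct an
admissible circuit system of value at most $\Vfin+\eps$.
\item We can efficiently decide whether an admissible finite-state system of
value $\Vfin$ exists and, if so, construct one as a circuit system.
\item If $k=0$, the system in item 2 can be constructed explicitly, with
polynomially many states. If in addition $\cH$ is trivial and $\cA$ is a safety
automaton, such a system always exists.
\end{enumerate}
\end{thm}

\begin{thm}[Unrestricted synthesis]\label{thm:all}
Let $\cH$ be trivial. Then $\Vall$ is rational or $\infty$ and can be computed
in polynomial time. If it is finite, a pure strategy attains it. Moreover, let
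$\Vfin^{\eps}$ be the finite-state infimum for the bounds
$v_1+\eps,\dots,v_k+\eps$. Then $\Vfin^{\eps}\le\Vall$ for all $\eps>0$, and
$\Vfin^{\eps}\to\Vall$ as $\eps\to0$. In particular, $\Vall=\Vfin$ if $k=0$.
\end{thm}

If $\cH$ has a fixed number of priorities, efficient means polynomial time. So
item 3 of Theorem~\ref{thm:fin} contains the synthesis theorem of~\cite{vEJ11}.
The problem is at least as hard as parity games: if all costs are zero and
$\cA$ accepts every word, then $\Vfin<\infty$ exactly when the system wins the
game on $\cH$. Parity games can be solved in quasi-polynomial
time~\cite{CJKLS17}. Recent preprints give polynomial algorithms
(see~\cite{Com26} and the references there), which would make
Theorem~\ref{thm:fin} polynomial for every $\cH$. Our proofs do not use them.

A succinct output is necessary already for $k=1$. Take one input letter and two
actions $a,b$. Minimize the frequency of $a$, subject to the bound $2^n$ on the
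ratio of $b$'s to $a$'s. The optimum is $1/(2^n+1)$. The cycle length of an
optimal system is therefore a multiple of $2^n+1$.

\section{Calculating the best finite-memory strategy}\label{sec:fin}

From now on we work in $\cP$, with states $S$, initial state $s_0$ and moves
$E$. We first characterize the frequencies that admissible finite-memory
strategies can produce. We then optimize over these frequencies inside end
components. Finally, we choose the end component in which to settle.

\subsection{Reaching a target without violating the parity condition}

Let $F\subseteq E$ and $T\subseteq S$. We say that $F$ \emph{leads from $s$ to
$T$} if some pure strategy from $s$ has three properties. It uses only moves of
$F$ until it visits $T$, it visits $T$ almost surely, and all its runs that
avoid $T$ satisfy the parity condition. If $F$ leads from $s$ to a state $u$
and from $u$ to $T$, then it leads from $s$ to $T$. For trivial $\cH$ this
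notion is almost-sure reachability, for which randomization gives no
advantage~\cite{BK08}.

\begin{lem}[Leading to a target, cf.~\cite{AKV16,BRR17}]\label{lem:reach}
We can efficiently compute the states from which $F$ leads to $T$, together
with a strategy that witnesses this and has polynomially many memory states.
\end{lem}

\begin{proof}
Consider the following game. The player wins on reaching $T$, and loses in a
state outside $T$ that has no move in $F$. In every other state she picks a
move of $F$ and proposes one of its successors. The opponent then picks the
actual successor. A \emph{veto} occurs if it differs from the proposal. The
player wins an infinite play if it satisfies the parity condition and contains
infinitely many vetoes. This becomes a parity game if we record the largest
priority $h$ seen since the last veto, give a veto the priority $h+2$, and give
all other steps the priority~$1$.

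Suppose a strategy shows that $F$ leads from $s$ to $T$. After each of its
histories that avoids $T$, some finite continuation consistent with it reaches
$T$. The player follows the strategy and proposes the first step of a shortest
such continuation. A play with finitely many vetoes then reaches $T$. Any other
play that avoids $T$ is a run of the strategy, so it satisfies the parity
condition. Thus the player wins.

Conversely, a memoryless winning strategy in the parity game gives a strategy
for $\cP$ with memory $h$. Its runs that avoid $T$ satisfy the parity
condition. From every position that it reaches, following the proposals ends in
$T$, since an infinite play without vetoes is lost. So $T$ remains reachable
throughout the induced finite Markov chain, and it is reached almost surely.
\end{proof}

\begin{defi}[Sound end components and witnesses]\label{def:sound}
Let $\Theta$ be one of the Streett conditions. An end component $D$ is
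\emph{$\Theta$-sound} if
\begin{enumerate}
\item[(a)] $S(D)$ satisfies $\Theta$,
\item[(b)] the largest priority in $S(D)$ is even, and
\item[(c)] $D$ leads from every state of $S(D)$ to every state of $S(D)$.
\end{enumerate}
A \emph{$\Theta$-witness} is a flow $x$ whose support is a $\Theta$-sound end
component and which satisfies $r_i(x)\le v_i$ for $i=1,\dots,k$.
\end{defi}

\begin{lem}[Recurrence classes give witnesses]\label{lem:necessary}
Under an admissible finite-memory strategy, the flow of every reachable
recurrence class is a $\Theta$-witness for some $\Theta$.
\end{lem}

\begin{proof}
The class is reached with positive probability. This gives (a) for some
$\Theta$ and, by~\eqref{eq:freq}, the bounds. Every path in the class is a
suffix of a run, so it satisfies the parity condition. A path that visits all
states of the class infinitely often gives (b). From each state of the class,
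the strategy almost surely visits every other one. This gives (c).
\end{proof}

\subsection{Realizing a flow exactly}

We now prove a converse of Lemma~\ref{lem:necessary}. It is not enough to
approximate the flow, because a bound may hold with equality for every witness.
It is not enough to choose moves in the right proportions either, because some
runs would then miss the even priority. We therefore work in rounds, each of
which ends by leading to that priority.

The last part of a round can take arbitrarily long, so a finite memory cannot
store the error that it causes. Our strategy stores a bounded estimate that has
the correct expectation. It keeps the sum of these estimates balanced on every
run. The law of large numbers then balances the true counts on almost every
run.

We call a flow \emph{simple} if its support is an end component with one move
per state.

\begin{lem}[Decomposition]\label{lem:decomp}
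A rational flow $y$ on $F$ can be written in polynomial time as a sum of at
most $|F|$ rational simple flows.
\end{lem}

\begin{proof}
Let $y\ne0$. By~\eqref{eq:balance}, every successor of a move in the support of
$y$ is again the source of such a move. Choose one move of the support per
source. Let $\mu$ be the stationary flow of a recurrence class of the resulting
chain, scaled to an integer vector of polynomial bit size. Subtract the largest
multiple of $\mu$ that leaves $y$ non-negative, and repeat. Each step shrinks
the support. It multiplies the common denominator of $y$ by at most one entry
of $\mu$, so all numbers keep polynomial size.
\end{proof}

\begin{lem}[Exact realization]\label{lem:realize}
Let $x$ be a rational flow whose support $D$ is an end component with
properties (b) and (c). Let $s^*$ be a state of largest priority in $S(D)$. We
can efficiently construct circuits for a finite-memory strategy from $s^*$ that
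uses only moves of $D$, satisfies the parity condition on all runs, and almost
surely satisfies $\nu_t/t\to x/\|x\|_1$.
\end{lem}

\begin{proof}
\emph{Building blocks.}
Let $\cF\subseteq\R^D$ be the linear space of solutions of~\eqref{eq:balance}
with entries of any sign. Choose a rational basis $f_1,\dots,f_q$ of $\cF$,
scaled so that all vectors $x\pm f_l$ are non-negative. This is possible
because $x$ is positive on $D$. Decompose these $2q$ flows by
Lemma~\ref{lem:decomp}. We obtain simple flows $y_1,\dots,y_n$, with
$n\le2|D|^2$, that span $\cF$ and whose sum is a positive multiple of $x$.
After multiplying them by a common factor, each $\ell_j=\|y_j\|_1$ is a
positive integer.

Let $\pi_j$ be a pure memoryless strategy in $D$ that plays the moves of $y_j$
at their sources, and elsewhere follows shortest paths to these sources. Its
chain has one recurrence class, with stationary flow $y_j/\ell_j$. Write
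$\one_e$ for the unit vector of $e$. The left side of
\begin{equation}\label{eq:poisson}
\one_{(s,\pi_j(s))}-y_j/\ell_j
=H_j(s)-\sum_{s'}p\bigl((s,\pi_j(s)),s'\bigr)H_j(s')
\qquad (s\in S(D))
\end{equation}
has stationary mean zero. Since there is only one recurrence class, this linear
system has a solution $H_j:S(D)\to\Q^D$.

By (c) and Lemma~\ref{lem:reach}, for each $u\in S(D)$ we have a strategy
$\rho_u$ with polynomially many memory states that leads from $u$ to $s^*$ in
$D$. Let $Y(u)\in\Q^D$ be the expected number of times that it uses each move
before reaching $s^*$, with $Y(s^*)=0$. This vector is obtained from a linear
system of polynomial size.

Define $\Gamma:\R^n\to\cF$ by $\Gamma w=\sum_j w_jy_j$. This map is onto. So we
can compute a rational linear map $\Phi:\R^D\to\R^n$ with $\Gamma\Phi f=f$ for
all $f\in\cF$. Put
\[
b_j(u)=H_j(s^*)-H_j(u)+Y(u),\qquad \xi_j(u)=\Phi\, b_j(u).
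\]
Let $K$ be the least positive integer with $\|\xi_j(u)\|_\infty\le K$ for all
$j$ and $u$, and let $N=4nK$. All these numbers have polynomial bit size.

\emph{Rounds.}
A round of \emph{type} $j$ starts in $s^*$ and plays $\pi_j$ for exactly
$N\ell_j$ steps. From the state $u$ so reached, it plays $\rho_u$ until it is in
$s^*$. Let $\zeta\in\R^D$ count the moves of the round. The length of the round
has a finite second moment, because $\rho_u$ induces a finite absorbing chain.
Summing~\eqref{eq:poisson} over the first $N\ell_j$ steps and adding the return
gives
\[
\Ex[\zeta]=Ny_j+\Ex[b_j(u)] .
\]
A completed round enters each state as often as it leaves it. Taking
expectations shows $\Ex[\zeta]\in\cF$, and hence $\Ex[b_j(u)]\in\cF$. We define
the \emph{estimate} of the round as $w=N\one_j+\xi_j(u)\in\Q^n$. Then
\begin{equation}\label{eq:unbiased}
\Ex[\Gamma w]=Ny_j+\Gamma\Phi\,\Ex[b_j(u)]=\Ex[\zeta].
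\end{equation}

\emph{The strategy.}
For $w\in\R^n$, let $w^\circ$ be obtained by subtracting the mean of the
coordinates from each coordinate. The strategy stores a vector $z$, which is
initially $0$. It repeatedly picks the first $j$ for which $z_j$ is minimal,
plays a round of type $j$, and replaces $z$ by $z+w^\circ$.

We claim that $\|z\|_2\le10nN$ on every run. The coordinates of $z$ sum to
zero. So the chosen coordinate is $z_j=-\gamma$ for some $\gamma\ge0$, and
$\|z\|_2\le\|z\|_1\le2n\gamma$. Therefore
\[
z\cdot w^\circ=z\cdot w\le-N\gamma+2n\gamma K=-N\gamma/2,
\qquad
\|w^\circ\|_2\le\|w\|_2\le N+nK\le2N .
\]
It follows that $\|z+w^\circ\|_2^2\le\|z\|_2^2-N\gamma+4N^2$. If $\gamma\ge4N$,
the norm does not increase. If $\gamma<4N$, the new norm is at most
$8nN+2N\le10nN$. This proves the claim.

The entries of $z$ have a fixed common denominator, namely $n$ times a common
denominator of the vectors $\xi_j(u)$. So $z$ fits into polynomially many bits.
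The same holds for the type, the step counter, the state $u$ and the memory of
$\rho_u$. One step of the strategy can be computed in polynomial time, which
yields the circuits.

\emph{Parity.}
A run with infinitely many rounds stays in $S(D)$ and visits $s^*$ infinitely
often. It satisfies the parity condition by (b). Any other run ends in a run of
some $\rho_u$ that avoids $s^*$, so it satisfies the condition as well.

\emph{Frequencies.}
Almost surely all rounds end. Let $\zeta^{(m)}$ and $w^{(m)}$ belong to round
$m$. The type of a round is determined by the earlier rounds. So
by~\eqref{eq:unbiased}, the vectors $\zeta^{(m)}-\Gamma w^{(m)}$ are martingale
differences, and their second moments are uniformly bounded. By the strong law
for martingales, the sum of the first $m$ of them is almost surely $o(m)$.

Let $a_m$ be the mean of the coordinates of $w^{(1)}+\dots+w^{(m)}$. Each round
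increases this mean by at least $N/n-K\ge3$. By the claim, every coordinate of
the sum is $a_m+O(1)$. Hence, almost surely,
\[
\zeta^{(1)}+\dots+\zeta^{(m)}=a_m\sum_{j}y_j+o(m),\qquad a_m\ge3m .
\]
Since $\sum_jy_j$ is a positive multiple of $x$, the frequencies at the ends of
the rounds tend to $x/\|x\|_1$. By the bound on the second moments and the
Borel--Cantelli lemma, round $m$ almost surely has length $o(m)$. So the
frequencies have the same limit along all times.
\end{proof}

By~\eqref{eq:freq}, if $x$ is a $\Theta$-witness, then this strategy almost
surely satisfies $\Theta$, meets all bounds, and has $\cR_0=r_0(x)$.

\subsection{Reduction of end components to linear programs}

For $C\subseteq E$, let $\cK(C)$ be the polyhedral cone of flows $x$ on $C$
with $(c_i-v_id_i)\cdot x\le0$ for $i=1,\dots,k$.

\begin{lem}[Maximal witnesses]\label{lem:comp}
Given $F\subseteq E$ and $\Theta$, we can efficiently compute rational
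$\Theta$-witnesses on $F$ with disjoint supports such that the support of every
$\Theta$-witness on $F$ is contained in one of these supports.
\end{lem}

\begin{proof}
We repeatedly replace $F$ by the union of its maximal end components and apply
one of the following rules to one of them, say $C$.
\begin{enumerate}
\item If $S(C)$ violates a pair $(P,Q)$ of $\Theta$, delete the moves of $C$
with source in $P$.
\item If the largest priority in $S(C)$ is odd, delete the moves of $C$ whose
source has this priority.
\item For $u\in S(C)$, let $X$ be the set of states of $S(C)$ from which $C$
leads to $u$. If $X\ne S(C)$, delete every move of $C$ that has a transition
between $X$ and $S(C)\setminus X$.
\item Delete a move $e\in C$ if $x(e)=0$ for all $x\in\cK(C)$.
\end{enumerate}
The rules can be tested by Lemma~\ref{lem:reach} and linear programming. Each
application deletes a move. For Rule~3 this holds because $u\in X$ and $C$ is
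strongly connected.

Let $D\subseteq C$ be the support of a witness. Rules 1, 2 and 4 delete no move
of $D$, by (a), (b) and~\eqref{eq:linear}. For Rule~3, if $S(D)$ meets $X$,
then (c) gives $S(D)\subseteq X$. So no transition of $D$ crosses the cut, and
$D$ survives.

When no rule applies, every remaining maximal end component $C$ is
$\Theta$-sound. For each $e\in C$ we compute a vector of $\cK(C)$ that is
positive at $e$. Their sum is a witness with support $C$.
\end{proof}

We apply the lemma to $F=E$ and to each $\Theta$, and call the resulting
supports \emph{components}. Each component $C$ is tagged with its condition
$\Theta$. A \emph{witness in $C$} is a $\Theta$-witness on $C$. Let $\alpha(C)$
be the infimum of $r_0$ over the witnesses in $C$.

\begin{lem}[Value of a component]\label{lem:alpha}
The number $\alpha(C)$ is rational or $\infty$ and can be computed efficiently.
If it is finite, we can efficiently find a rational witness in $C$ with
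$r_0\le\alpha(C)+\eps$. We can also efficiently decide whether $\alpha(C)$ is
attained and, if so, find a rational witness that attains it.
\end{lem}

\begin{proof}
Apply Lemma~\ref{lem:comp} to $\{e\in C: c_0(e)=0\}$. If it returns a witness,
then this witness attains $\alpha(C)=0$. Otherwise we claim that
\begin{equation}\label{eq:lp}
\alpha(C)=\min\{c_0\cdot y : y\in\cK(C),\ d_0\cdot y=1\},
\end{equation}
where $\min\emptyset=\infty$. Every witness $x$ in $C$ now has $c_0\cdot x>0$.
So either $r_0(x)=\infty$, or $x/(d_0\cdot x)$ is feasible with objective value
$r_0(x)$. Conversely, let $y$ be optimal and let $z$ be a rational witness with
support $C$. For every $\delta>0$, the flow $y+\delta z$ is a witness with
$r_0(y+\delta z)\le c_0\cdot y+\delta\,c_0\cdot z$. This proves~\eqref{eq:lp},
and $\delta=\eps/(1+c_0\cdot z)$ gives the approximate witness. To decide
attainment, apply Lemma~\ref{lem:comp} to $C$ with the additional bound
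$r_0\le\alpha(C)$.
\end{proof}

\subsection{From components to a strategy}\label{sec:stop}

Choosing a component is an optimal stopping problem. We describe it for an
arbitrary function $g:S\to\Q_{\ge0}\cup\{\infty\}$. Let
$T=\{s:g(s)<\infty\}$, and let $W$ be the set of states from which $E$ leads to
$T$. Let $E_W$ be the set of moves whose source and successors all lie in $W$.
A strategy that leads to $T$ stays in $W$ until it arrives, because its
continuations also lead to $T$. Hence $E_W$ leads from every state of $W$
to~$T$.

Consider the strategies that use moves of $E_W$ and almost surely stop in $T$,
ignoring the parity condition. For $s\in W$, let $U(s)$ be the least expected
value of $g$ at the stopping state. A move $e\in E_W$ with source $s$ is
\emph{tight} if $U(s)=\sum_{s'}p(e,s')U(s')$.

\begin{lem}[Optimal stopping]\label{lem:stop}
\begin{enumerate}
\item Given $W$, we can compute in polynomial time the rational function $U$
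and a pure memoryless stopping strategy $\pi_U$ that attains it from all of
$W$. This strategy uses only tight moves and stops only where $U=g$.
\item Consider a strategy from $s_0\in W$ that uses moves of $E_W$ forever, and
let $s_t$ be the state at time $t$. Almost surely $U(s_t)$ is eventually equal
to a constant $U_\infty$, and $U_\infty\le g(s)$ for every state $s$ visited
infinitely often. Moreover $\Ex[U_\infty]\ge U(s_0)$, with equality only if
every move used with positive probability is tight.
\end{enumerate}
\end{lem}

\begin{proof}
Let $G$ be one plus the largest finite value of $g$. In each $s\in T$ add a
stop action that goes to a goal with probability $1-g(s)/G$ and to a sink
otherwise. Maximal reachability probabilities, and a pure memoryless strategy
that attains them from all states, can be computed in polynomial
time~\cite{BK08}. These probabilities are positive on $W$. So this strategy
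stops with positive probability from every state, and hence almost surely. It
follows that the maximal probability is $1-U(s)/G$. The optimality equations
give item~1. They also give $U\le g$ and $U(s)\le\sum_{s'}p(e,s')U(s')$ for all
$e\in E_W$ with source $s$.

In item 2, $U(s_t)$ is therefore a bounded submartingale. It converges almost
surely and takes finitely many values, so it is eventually constant. Its
expectation increases strictly at each step at which a move that is not tight
has positive probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fin}]
Let $g(s)$ be the least $\alpha(C)$ over the components with $s\in S(C)$. We
show that $\Vfin=U(s_0)$ if $s_0\in W$, and $\Vfin=\infty$ otherwise.

\emph{Lower bound.}
Consider an admissible finite-memory strategy of finite value. By
Lemmas~\ref{lem:necessary} and~\ref{lem:comp}, the flow $x$ of each reachable
recurrence class is a witness in some component $C$, and
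$\alpha(C)\le r_0(x)<\infty$. So the states of the class lie in $T$, and after
every history the strategy leads to $T$. Hence $s_0\in W$ and only moves of
$E_W$ are used. By Lemma~\ref{lem:stop}, almost surely
\begin{equation}\label{eq:chain}
\cR_0=r_0(x)\ge\alpha(C)\ge U_\infty ,
\end{equation}
where $x$ and $C$ belong to the class that the run enters. Thus the value is at
least $U(s_0)$.

\emph{Upper bound and item 1.}
Let $C$ be a component, $s\in S(C)$, and let $x$ be a rational witness in $C$.
To \emph{settle on $x$} from $s$ means the following. First use (c) for $C$ and
Lemma~\ref{lem:reach} to lead to the state $s^*$ of the support of $x$. Then
play the strategy of Lemma~\ref{lem:realize}.

Let $s_0\in W$. Compute the expected number $\theta$ of steps that $\pi_U$
takes from $s_0$, counting the stop action. Follow $\pi_U$ for at most
$\lceil2G\theta/\eps\rceil$ steps, using a binary counter. By Markov's
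inequality, it fails to stop in this time with probability at most $\eps/(2G)$.
In that case lead to $T$ and stop there. The expected value of $g$ at the
stopping state $s$ is at most $U(s_0)+\eps/2$. Now take a component $C$ with
$s\in S(C)$ and $\alpha(C)=g(s)$, and settle on a witness in $C$ with
$r_0\le\alpha(C)+\eps/2$.

The first stage has bounded length, and a run that remains forever in a later
stage satisfies the parity condition. Almost every run reaches the last stage.
So the strategy is admissible and has value at most $U(s_0)+\eps$. It uses at
most $|S|$ witnesses, so its circuits can be constructed efficiently.

\emph{Item 2.}
Let $E_=$ be the set of tight moves. Let $T_=$ be the set of states $s\in W$
that lie in a component $C$ for which $\alpha(C)$ is attained and equal to
$U(s)$. We claim that $\Vfin$ is attained if and only if $E_=$ leads from $s_0$
to $T_=$. Lemma~\ref{lem:reach} decides this condition.

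Suppose an admissible finite-memory strategy has value $U(s_0)$. By
Lemma~\ref{lem:stop} and~\eqref{eq:chain}, it uses only tight moves, and
\eqref{eq:chain} almost surely holds with equality. Thus the states of all
reachable recurrence classes lie in $T_=$, and the strategy leads there.

Conversely, follow the strategy of Lemma~\ref{lem:reach} for $E_=$ until it
reaches a state $s\in T_=$. Up to this time $U(s_t)$ is a bounded martingale,
so $\Ex[U(s)]=U(s_0)$. Then settle on a witness with $r_0=U(s)$. The resulting
strategy is admissible and has value $U(s_0)$.

\emph{Item 3.}
Let $k=0$, and let $x$ be a witness with support $D$ that attains
$\alpha=\alpha(C)<\infty$. The linear form $c_0-\alpha d_0$ is non-negative on
all witnesses in $C$ and is zero at $x$. If $y$ is a flow on $D$, then
$x\pm\delta y$ are witnesses for small $\delta>0$. So the form vanishes at $y$,
and $r_0(y)\le\alpha$. We may therefore replace the strategy of
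Lemma~\ref{lem:realize} by a simpler one. It goes through the moves of $D$
cyclically, leading within $D$ to the source of each move and then playing it.
All its runs satisfy the parity condition, by (b) and the definition of
leading. Its limit set is almost surely $D$, and its ratio is almost surely at
most $\alpha$. Now every stage in item 2 has polynomially many memory states.

Finally, assume also that $\cH$ is trivial and $\cA$ is a safety automaton.
Then every end component inside a component is sound. If $\alpha(C)$ is finite
and given by~\eqref{eq:lp}, decompose an optimal solution into simple flows.
The form $c_0-\alpha(C)d_0$ is at most zero on one of them, and this flow is a
witness. So every finite $\alpha(C)$ is attained. By Lemma~\ref{lem:stop},
$\pi_U$ then shows that $E_=$ leads from $s_0$ to $T_=$.

In all three items, Lemma~\ref{lem:product} turns the strategy into a system.
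\end{proof}

\section{Calculating the best unrestricted strategy}\label{sec:all}

In this section $\cH$ is trivial, so every end component has properties (b) and
(c). The server example shows that limit frequencies do not determine the
ratios of a run. We first show that sequences of flows do. We then optimize
over such sequences.

\subsection{Sequences of flows suffice}

\begin{defi}[Limit witness]
A \emph{limit witness} for $\Theta$ is a $\Theta$-sound end component $D$ such
that, for every $\eps>0$, some flow with support $D$ satisfies
$r_i\le v_i+\eps$ for $i=1,\dots,k$. Its \emph{value} $\lambda(D)$ is the least
$\lambda\in[0,\infty]$ such that, for every $\eps>0$, this flow can also be
chosen with $r_0\le\lambda+\eps$.
\end{defi}

The next lemma approximates the counts of a run by flows with small
\emph{relative} error in every coordinate. This includes the moves of frequency
zero.

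\begin{lem}[Relative approximation by flows]\label{lem:relative}
Consider a well-behaved run with limit set $D$. For large $t$ there are flows
$x_t$ with support $D$ such that $x_t(e)/\nu_t(e)\to1$ for all $e\in D$. If
$S(D)$ satisfies $\Theta$ and $\oR_i\le v_i$ for $i=1,\dots,k$, then $D$ is a
limit witness for $\Theta$ and $\lambda(D)\le\cR_0$.
\end{lem}

\begin{proof}
For large $t$, the vector $\nu_t$ is positive on $D$. In each state of $S(D)$,
choose among the moves of $D$ with probabilities proportional to $\nu_t$. The
resulting chain is irreducible. Its stationary flow has the form
$x_t(s,a)=h_t(s)\nu_t(s,a)$ on $D$, with $h_t>0$. Scale it so that
$\max h_t=1$.

For a non-empty proper subset $X$ of $S(D)$, put $\overline X=S(D)\setminus X$
and
\[
o_t(X)=\sum_{(s,a)\in D,\ s\in X}\ \sum_{s'\in\overline X}
\nu_t(s,a)\,p\bigl((s,a),s'\bigr).
\]
The run is well-behaved, so up to time $t$ it crosses from $X$ to $\overline X$
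exactly $(1+o(1))\,o_t(X)$ times. The numbers of crossings in the two
directions tend to infinity, and their difference is bounded. Hence
$\kappa_t=\max_X o_t(\overline X)/o_t(X)$ tends to~$1$. We set $\kappa_t=1$ if
$S(D)$ is a singleton.

Order the states as $u_1,u_2,\dots$ by decreasing $h_t$, and let
$X=\{u_1,\dots,u_j\}$. By~\eqref{eq:balance}, $x_t$ carries the same amount
from $X$ to $\overline X$ as from $\overline X$ to $X$. Therefore
\[
h_t(u_j)\,o_t(X)\le h_t(u_{j+1})\,o_t(\overline X).
\]
So $h_t(u_{j+1})\ge h_t(u_j)/\kappa_t$ for every $j$, and
$\min h_t\ge\kappa_t^{-|S|}\to1$. This proves the first claim.

Let $0\le i\le k$. If $c_i$ vanishes on $D$, then $r_i(x_t)$, $\cR_i$ and
$\oR_i$ are all $0$. If $d_i$ vanishes on $D$ and $c_i$ does not, they are all
$\infty$. Otherwise $r_i(x_t)$ is $1+o(1)$ times the quotient of the
accumulated costs. In every case $\cR_i=\liminf r_i(x_t)$ and
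$\oR_i=\limsup r_i(x_t)$. The second claim follows by taking a sequence of
times along which $r_0(x_t)\to\cR_0$.
\end{proof}

\begin{lem}[Realizing a limit witness]\label{lem:limitreal}
Let $D$ be a limit witness with $v_0:=\lambda(D)<\infty$, and let
$s^*\in S(D)$. There is a pure strategy from $s^*$ under which almost surely
the limit set is $D$ and $\oR_i\le v_i$ for $i=0,\dots,k$.
\end{lem}

\begin{proof}
On the flows with support $D$, each $r_i$ is continuous or constantly $\infty$,
and the rational flows are dense. So for each $n\ge1$ there is a rational flow
with support $D$ and $r_i\le v_i+1/n$ for $i=0,\dots,k$. Let $\sigma_n$ be the
strategy from $s^*$ that Lemma~\ref{lem:realize} gives for it. Let $I$ be the
set of indices $i$ for which $d_i$ does not vanish on $D$. For $i\notin I$ the
cost $c_i$ vanishes on $D$ too, so $\oR_i=0$ on all runs in $D$.

For $i\in I$, the weight $c_i-(v_i+2/n)d_i$ almost surely has a negative
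long-run average under $\sigma_n$. Its partial sums are therefore almost surely
bounded above. Choose $B_n\ge0$ such that, with probability at least
$1-2^{-n}$, no such partial sum exceeds $B_n$ for any $i\in I$.

We play in phases. Write $\hat c_i,\hat d_i$ for the costs accumulated since
the start of phase~$1$. Phase $n$ plays $\sigma_n$. It ends at the first visit
to $s^*$ at which it has used every move of $D$ and
\[
\hat c_i\le(v_i+2/n)\,\hat d_i\quad\text{and}\quad \hat d_i\ge nB_{n+1}
\qquad\text{for all } i\in I .
\]
Each phase ends almost surely, so the limit set is almost surely $D$. By the
Borel--Cantelli lemma, almost surely only finitely many phases $n$ exceed their
bound $B_n$. For all large $n$, throughout phase $n+1$ we then have
\[
\hat c_i\le(v_i+2/n)\,\hat d_i+B_{n+1}\le(v_i+3/n)\,\hat d_i .
\]
Hence $\oR_i\le v_i$.
\end{proof}

\subsection{Separating the time scales}\label{sec:peel}

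To \emph{peel} a set $F\subseteq E$, start with $J=\{1,\dots,k\}$. As long as
there is a flow $y$ on $F$ with
\begin{equation}\label{eq:peel}
(c_i-v_id_i)\cdot y\le0\ \text{ for all } i\in J,
\qquad \sum_{i\in J}d_i\cdot y=1,
\end{equation}
record $y$ as the next \emph{layer} and remove from $J$ every $i$ with
$d_i\cdot y>0$. This takes at most $k+1$ linear programs. Fix one execution.
Let $J(F)$ be its final set and $y^1,\dots,y^h$ its layers, and put
$y_\delta=\sum_{j=1}^h\delta^{j-1}y^j$ for $\delta>0$. Intuitively, each layer
is played far more rarely than the previous one. It may ignore the bounds that
earlier layers have already secured.

\begin{lem}[Properties of the layers]\label{lem:layers}
\begin{enumerate}
\item If $i\in J(F)$, then $c_i\cdot y_\delta=d_i\cdot y_\delta=0$. If
$i\in\{1,\dots,k\}\setminus J(F)$, then
$\lim_{\delta\to0}r_i(y_\delta+\delta^hz)\le v_i$ for every flow $z$.
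\item Let $C\subseteq E$ and $J\subseteq\{0,\dots,k\}$, with a finite bound
$v_0\ge0$ if $0\in J$. Suppose that for every $\eps>0$ some flow $x$ on $C$
satisfies $r_i(x)\le v_i+\eps$ for all $i\in J$ and
$\sum_{i\in J}(c_i+d_i)\cdot x>0$. Then some flow $y$ on $C$
satisfies~\eqref{eq:peel}.
\end{enumerate}
\end{lem}

\begin{proof}
If $i$ is still in $J$ after layer $y^j$, then $d_i\cdot y^j=0$, and
\eqref{eq:peel} gives $c_i\cdot y^j=0$. If $i$ is removed at layer $y^j$, then
the earlier layers contribute nothing to either cost and $d_i\cdot y^j>0$. So
the limit in item 1 equals $r_i(y^j)\le v_i$.

In item 2, each given flow has $\sum_{i\in J}d_i\cdot x>0$
by~\eqref{eq:linear}. Scale it so that this sum is~$1$. For $\eps\le1$ the
vectors $(c_i\cdot x,d_i\cdot x)_{i\in J}$ are then bounded, so they have an
accumulation point as $\eps\to0$. They lie in a linear image of the polyhedral
cone of flows on $C$, and such an image is closed. The accumulation point is
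therefore the image of a flow $y$ on $C$. This flow satisfies~\eqref{eq:peel}.
\end{proof}

\begin{lem}[Maximal limit witnesses]\label{lem:limitcomp}
Given $F\subseteq E$ and $\Theta$, we can compute in polynomial time disjoint
limit witnesses for $\Theta$ inside $F$ such that every limit witness for
$\Theta$ inside $F$ is contained in one of them.
\end{lem}

\begin{proof}
Use the loop of Lemma~\ref{lem:comp} with Rule~1 and the following rule: peel
$C$, and delete every $e\in C$ with $c_i(e)+d_i(e)>0$ for some $i\in J(C)$.
Stop when neither rule deletes a move.

Suppose a limit witness $D\subseteq C$ contained such a move. Then
Lemma~\ref{lem:layers}(2) with $J=J(C)$ would give a further layer, although
the peeling has ended. So all limit witnesses survive. At the end, each
remaining maximal end component $C$ is sound, and $c_i$ vanishes on $C$ for all
$i\in J(C)$. Take a flow $z$ with support $C$. By Lemma~\ref{lem:layers}(1),
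the flows $y_\delta+\delta^hz$ show that $C$ is a limit witness.
\end{proof}

We call the sets obtained for $F=E$ \emph{limit components}, again tagged with
their condition $\Theta$. Let $\alpha^*(C)$ be the least value of a limit
witness $D\subseteq C$ for this condition.

\begin{lem}[Value of a limit component]\label{lem:limitalpha}
If $\{e\in C:c_0(e)=0\}$ contains a limit witness, then $\alpha^*(C)=0$.
Otherwise let $C_0=\{e\in C:c_0(e)=d_0(e)=0\}$. Then
\begin{equation}\label{eq:limitlp}
\alpha^*(C)=\min\bigl\{c_0\cdot y:\ y\text{ a flow on }C,\ d_0\cdot y=1,\
(c_i-v_id_i)\cdot y\le0\text{ for all }i\in J(C_0)\bigr\}.
\end{equation}
In particular, $\alpha^*(C)$ is rational or $\infty$ and can be computed in
polynomial time.
\end{lem}

\begin{proof}
The first case is immediate, and Lemma~\ref{lem:limitcomp} detects it. In the
second case, let $\beta$ be the right side of~\eqref{eq:limitlp}.

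Let $D\subseteq C$ be a limit witness with $v_0:=\lambda(D)<\infty$. The cost
$c_0$ does not vanish on $D$. So Lemma~\ref{lem:layers}(2) applies to
$J=J(C_0)\cup\{0\}$ and gives a flow $y$ on $C$. If $d_0\cdot y=0$, then also
$c_0\cdot y=0$. Then $y$ would be a flow on $C_0$ and a further layer of its
peeling, which is impossible. Hence $d_0\cdot y>0$, and $y/(d_0\cdot y)$ shows
that $\beta\le\lambda(D)$. Thus $\beta\le\alpha^*(C)$.

Conversely, let $y$ be optimal in~\eqref{eq:limitlp} and let $\eps>0$. Since
$C$ is a limit witness, some flow $z$ with support $C$ has $r_i(z)\le v_i+\eps$
for $i=1,\dots,k$. Scale it so that $c_0\cdot z\le\eps$. Using the layers of
$C_0$, put $x=y_\delta+\delta^h(y+z)$. This flow has support $C$. For
$i\in J(C_0)\cup\{0\}$ the layers contribute nothing, so $r_i(x)=r_i(y+z)$.
This is at most $v_i+\eps$ for $i\in J(C_0)$ and at most $\beta+\eps$ for
$i=0$. For the remaining indices, Lemma~\ref{lem:layers}(1) gives
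$r_i(x)\le v_i+\eps$ once $\delta$ is small. Hence
$\alpha^*(C)\le\lambda(C)\le\beta$.
\end{proof}

In the server example, $C_0$ consists of the serving move. Peeling it removes
the only bound, and \eqref{eq:limitlp} gives the value~$1$.

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Let $g^*(s)$ be the least $\alpha^*(C)$ over the limit components with
$s\in S(C)$. Define $T$, $W$ and $U$ as in Section~\ref{sec:stop} for $g^*$.
They can be computed in polynomial time.

Consider an admissible strategy of finite value. By Lemmas~\ref{lem:relative}
and~\ref{lem:limitcomp}, the limit set almost surely lies in a limit component
$C$ with $\alpha^*(C)\le\cR_0<\infty$. So $T$ is almost surely visited
infinitely often, and every state reached with positive probability lies in
$W$. By Lemma~\ref{lem:stop}, $\Ex[\cR_0]\ge\Ex[U_\infty]\ge U(s_0)$.

Conversely, let $s_0\in W$. Follow $\pi_U$ until it stops in a state $s$. Take
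a limit component $C$ with $s\in S(C)$ and a limit witness $D\subseteq C$ with
$\lambda(D)=g^*(s)$. Move within $C$ to $S(D)$ and apply
Lemma~\ref{lem:limitreal}. This pure strategy is admissible and has value at
most $U(s_0)$. So $\Vall=U(s_0)$ is attained if $s_0\in W$, and $\Vall=\infty$
otherwise.

It remains to compare $\Vall$ with $\Vfin^\eps$. Since $\Vfin^\eps$ is monotone
in $\eps$, it suffices to consider small rational $\eps$. There are finitely
many end components. So for all small $\eps$, the supports of the witnesses for
the relaxed bounds are exactly the limit witnesses, and the components are the
limit components. Let $\alpha_\eps$ and $g_\eps$ be the functions of
Section~\ref{sec:fin} for the relaxed bounds. By definition,
$\alpha_\eps(C)\le\alpha^*(C)$, and $\alpha_\eps(C)$ does not decrease as
$\eps$ decreases. Suppose its limit $\lambda$ is finite. Then, for arbitrarily
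small $\eps$, one and the same sound $D\subseteq C$ supports a flow with
$r_0\le\lambda+\eps$ that meets the relaxed bounds. So $\alpha^*(C)\le\lambda$.
In all cases, $g_\eps$ increases to $g^*$.

As $\cH$ is trivial, $\Vfin^\eps$ is the least expected value of $g_\eps$ at
the stopping state, over all pure memoryless strategies on $E$ that stop almost
surely from $s_0$. Indeed, if this expectation is finite, the strategy stops
where $g_\eps$ is finite and stays in the corresponding set $W$. The same holds
for $\Vall$ and $g^*$. Both values are thus minima of the same finitely many
convex combinations, applied to $g_\eps$ and to $g^*$. Hence $\Vfin^\eps$
increases to $\Vall$.
\end{proof}

\section{Conclusions and Future Work}

We have extended average-case synthesis for ratio objectives from safety
automata to $\omega$-regular specifications, required on all inputs or almost
surely, together with any number of almost-sure ratio bounds. For deterministic
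automata, the finite-state infimum, its attainment, and circuits for optimal or
$\eps$-optimal systems can all be computed in polynomial time up to the
solution of parity games. Without a requirement on all inputs, the optimum over
all strategies can be computed in polynomial time as well.

Two cases are not covered. One is the optimum over infinite-memory strategies
in the presence of a non-trivial parity requirement on all inputs. The other is
ratio bounds that must hold on every run instead of almost surely.

\begin{thebibliography}{99}
\small

\bibitem{AKV16} S.~Almagor, O.~Kupferman, Y.~Velner. Minimizing expected cost
under hard Boolean constraints, with applications to quantitative synthesis.
\emph{CONCUR}, 2016. arXiv:1604.07064.

\bibitem{BK08} C.~Baier, J.-P.~Katoen. \emph{Principles of Model Checking}.
MIT Press, 2008. Chapter~10.

\bibitem{BKW18} N.~Basset, M.~Kwiatkowska, C.~Wiltsche. Compositional strategy
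synthesis for stochastic games with multiple objectives. \emph{Inf. Comput.}
261, 2018.

\bibitem{BG07} M.~Baykal-G\"ursoy, K.~G\"ursoy. Semi-Markov decision processes:
nonstandard criteria. \emph{Probab. Eng. Inf. Sci.} 21, 2007.

\bibitem{BRR17} R.~Berthon, M.~Randour, J.-F.~Raskin. Threshold constraints
with guarantees for parity objectives in Markov decision processes.
\emph{ICALP}, 2017. arXiv:1702.05472.

\bibitem{Bla56} D.~Blackwell. An analog of the minimax theorem for vector
payoffs. \emph{Pacific J. Math.} 6, 1956.

\bibitem{BBD91} L.~Blume, A.~Brandenburger, E.~Dekel. Lexicographic
probabilities and choice under uncertainty. \emph{Econometrica} 59, 1991.

\bibitem{BBCFK14} T.~Br\'azdil, V.~Bro\v{z}ek, K.~Chatterjee, V.~Forejt,
A.~Ku\v{c}era. Markov decision processes with multiple long-run average
objectives. \emph{Log. Methods Comput. Sci.} 10(1), 2014.

\bibitem{CJKLS17} C.~Calude, S.~Jain, B.~Khoussainov, W.~Li, F.~Stephan.
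Deciding parity games in quasipolynomial time. \emph{STOC}, 2017.

\bibitem{CC62} A.~Charnes, W.~W.~Cooper. Programming with linear fractional
functionals. \emph{Naval Res. Logist. Quart.} 9, 1962.

\bibitem{CHJS15} K.~Chatterjee, T.~A.~Henzinger, B.~Jobstmann, R.~Singh.
Measuring and synthesizing systems in probabilistic environments.
\emph{J. ACM} 62(1), 2015.

\bibitem{CKK17} K.~Chatterjee, Z.~K\v{r}et\'insk\'a, J.~K\v{r}et\'insk\'y.
Unifying two views on multiple mean-payoff objectives in Markov decision
processes. \emph{Log. Methods Comput. Sci.} 13(2), 2017.

\bibitem{CYLY24} Y.~Chen, X.~Yin, S.~Li, X.~Yin. Optimal control synthesis of
Markov decision processes for efficiency with surveillance tasks.
arXiv:2403.18632, 2024. A later version treats linear temporal logic tasks.

\bibitem{Com26} C.~Comin. Explicit strongly polynomial bounds for mean-payoff
and parity games. arXiv:2612.09645, 2026.

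\bibitem{dA97} L.~de~Alfaro. \emph{Formal Verification of Probabilistic
Systems}. PhD thesis, Stanford University, 1997.

\bibitem{DSBR11} X.~C.~Ding, S.~L.~Smith, C.~Belta, D.~Rus. MDP optimal control
under temporal logic constraints. arXiv:1103.4342, 2011.

\bibitem{EL87} E.~A.~Emerson, C.-L.~Lei. Modalities for model checking:
branching time logic strikes back. \emph{Sci. Comput. Program.} 8, 1987.

\bibitem{vEJ11} C.~von Essen, B.~Jobstmann. Synthesizing systems with optimal
average-case behavior for ratio objectives. \emph{iWIGP}, 2011.
arXiv:1102.4118.

\bibitem{vEJPV16} C.~von Essen, B.~Jobstmann, D.~Parker, R.~Varshneya.
Synthesizing efficient systems in probabilistic environments.
\emph{Acta Inform.} 53, 2016.

\bibitem{KS88} S.~R.~Kosaraju, G.~Sullivan. Detecting cycles in dynamic graphs
in polynomial time. \emph{STOC}, 1988.

\bibitem{Put94} M.~L.~Puterman. \emph{Markov Decision Processes}. Wiley, 1994.

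\bibitem{RSV04} D.~Rosenberg, E.~Solan, N.~Vieille. Approximating a sequence of
observations by a simple process. \emph{Ann. Statist.} 32(6), 2004.

\bibitem{Ross89} K.~W.~Ross. Randomized and past-dependent policies for Markov
decision processes with multiple constraints. \emph{Oper. Res.} 37(3), 1989.

\bibitem{RV89} K.~W.~Ross, R.~Varadarajan. Markov decision processes with
sample path constraints: the communicating case. \emph{Oper. Res.} 37(5), 1989.

\bibitem{SV03} E.~Solan, N.~Vieille. Perturbed Markov chains.
\emph{J. Appl. Probab.} 40, 2003.

\bibitem{SCB13} M.~Svore\v{n}ov\'a, I.~\v{C}ern\'a, C.~Belta. Optimal control
of MDPs with temporal logic constraints. arXiv:1303.1942, 2013.

\bibitem{YT26} T.~Yamauchi, K.~Tei. Attaining optimal values under sure
constraints. arXiv:2611.09244, 2026.

\end{thebibliography}

\end{document}
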